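# A Short Proof of the Inner Bound for Secure Lossy Source-Channel Wiretapping with Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sender (Alice) describes a memoryless source over a memoryless broadcast channel. The intended receiver (Bob) must meet a distortion level, and an eavesdropper (Eve) must be left with a prescribed equivocation. Both have side information, and all alphabets are finite. A short, self-contained proof is given of the inner bound of Villard, Piantanida and Shamai on the rate-distortion-equivocation region, for every bandwidth ratio and with the boundary included. Source and channel auxiliary variables are binned together, and one lower bound on the entropy of the bin index is applied three times, once for each terminal. The proof needs no typical sequences, rate splitting, separate wiretap code or Fourier-Motzkin elimination. When Bob's channel has positive capacity, the argument also gives the hybrid inner bound of the same authors. For completeness, their outer bound is proved along the original lines.

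## I. Introduction

Suppose that three terminals observe correlated data. Alice wants Bob to reproduce her observation within a given distortion, and she can reach him only through a noisy channel that Eve also hears. Each listener combines the channel output with side information of his or her own. The question is how uncertain Eve can be kept about Alice's observation.

This problem joins source coding with side information, due to Wyner and Ziv [4], to the wiretap channel of Wyner [5] and Csiszár and Körner [6]. Merhav [7] solved a degraded version. Villard, Piantanida and Shamai [1] stated inner and outer bounds for arbitrary sources and channels, and later added a hybrid digital/analog bound [3]. To our knowledge, the only detailed proof of their inner bound is [2, Sec. IV]. It uses four codebook layers, seven rates and eight error events. It then imports equivocation estimates from secure source coding [8] and from the wiretap channel, and ends with Fourier-Motzkin elimination and channel prefixing.

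Other techniques have since been applied to neighboring problems. Yassaee, Aref and Gohari [9] bin i.i.d. sequences, treat the bin indices as shared randomness, and use a posterior distribution as the encoder (see also [10]). Their method has been used for secure source coding in [11], [12]. Likelihood encoders have been used for source-channel secrecy without side information in [13], [14]. Pairing source and channel auxiliaries, so as to view a separated scheme as a hybrid one, appears in [3] and [13].

In this paper, we reprove the inner bound of [1] from a single lemma on the entropy of a two-layer bin index. The construction follows [9] and uses the pairing just mentioned. The lemma is a two-layer form of the collision estimate of privacy amplification [15], with the power inequality used by Hayashi [16]; see [17] for a detailed study of the one-layer case. Our contribution is to show that this one estimate gives the decoder, the encoder and the whole equivocation formula, with two rates fixed in advance. Section II states the results, and Section III derives the hybrid bound. Section IV contains the entire proof of the inner bound. Section V proves the outer bound, for which no novelty is claimed. Section VI gives an example and a discussion.

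### Notations

We write $x_i^j=(x_i,\dots,x_j)$, $x^n=x_1^n$ and $[x]_+=\max(x,0)$. A Markov chain is written $X-Y-Z$. All random variables take finitely many values. Logarithms are natural, which only fixes the unit of equivocation. The symbol $o(1)$ refers to $n\to\infty$.

## II. Problem Definition and Main Results

### A. Problem Definition

The triples $(A_i,B_i,E_i)$, observed by Alice, Bob and Eve respectively, are i.i.d. with law $p(abe)$. The channel is memoryless with law $p(yz|x)$; Bob receives $Y$ and Eve receives $Z$. A distortion measure $d:\mathcal A\times\mathcal A\to[0,d_{\max}]$ is extended to sequences by averaging.

**Definition 1.** An $(n,m)$-code consists of a stochastic encoder $P(x^m|a^n)$ and a decoder $g:\mathcal Y^m\times\mathcal B^n\to\mathcal A^n$. Its *rate* is $m/n$, its *distortion* is $\mathbb E\,d(A^n,g(Y^m,B^n))$, and its *equivocation rate* is $\frac1nH(A^n|E^nZ^m)$.

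**Definition 2.** A tuple $(k,D,\Delta)\in\mathbb R_+^3$ is *achievable* if, for each $\varepsilon>0$, some code has rate at most $k+\varepsilon$, distortion at most $D+\varepsilon$, and equivocation rate at least $\Delta-\varepsilon$.

### B. Main Results

For channel variables $Q-T-X-(Y,Z)$, put
$$\sigma=I(T;Y|Q)-I(T;Z|Q).$$
The main theorem is the following.

**Theorem 1 (Inner Bound [1]).** *Let $(U,V,A,B,E)$ and $(Q,T,X,Y,Z)$ be independent, with $U-V-A-(B,E)$ and $Q-T-X-(Y,Z)$. Let $\hat A:\mathcal V\times\mathcal B\to\mathcal A$. A tuple $(k,D,\Delta)\in\mathbb R_+^3$ is achievable if*
$$I(U;A|B)\le kI(Q;Y),\tag{1}$$
$$I(V;A|B)\le kI(T;Y),\tag{2}$$
$$D\ge\mathbb E\,d(A,\hat A(V,B)),\tag{3}$$
$$\Delta\le H(A|UE)-\big[I(V;A|UB)-k\sigma\big]_+.\tag{4}$$

Its companion is a converse, which does not match it in general.

**Theorem 2 (Outer Bound [1]).** *If $(k,D,\Delta)$ is achievable, there exist independent tuples $(U,V,A,B,E)$ and $(Q,T,X,Y,Z)$, with $(U,V)-A-(B,E)$ and $Q-T-X-(Y,Z)$, and a function $\hat A$, such that (2) and (3) hold and*
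$$\Delta\le H(A|UE)-\big[I(V;A|B)-I(U;A|B)-k\sigma\big]_+.\tag{5}$$

### C. Coding Scheme Based on Joint Binning

The independence of source and channel variables plays no role in our code. We therefore prove the following statement, which has fewer variables. Theorem 1 results from applying it to blocks of letters.

**Proposition 1.** *Consider any law $p(abe)\,p(uvx|a)\,p(yz|x)$ such that*
$$H(U|BY)<H(U|A),\qquad H(UV|BY)<H(UV|A),\tag{6}$$
*and any function $\hat A:\mathcal U\times\mathcal V\times\mathcal B\times\mathcal Y\to\mathcal A$. Put $D_0=\mathbb E\,d(A,\hat A(U,V,B,Y))$ and*
$$\Delta_0=H(A|UEZ)-\big[H(V|UBY)-H(V|UAEZ)\big]_+.\tag{7}$$
*For each $\varepsilon>0$, some code of rate $1$ has distortion at most $D_0+\varepsilon$ and equivocation rate at least $\Delta_0-\varepsilon$.*

The idea is to bin $U^n$ and $(U^n,V^n)$ just finely enough for Bob to decode them. Under (6), the bin indices are almost independent of $A^n$. They can therefore be agreed on beforehand, and need not be sent.

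## III. A Special Case of Interest

The hybrid bound follows from Proposition 1. It is not used in the proof of Theorem 1.

**Proposition 2.** *Assume that Bob's channel has positive capacity. Take a law and a function as in Proposition 1, with $X$ a function of $(V,A)$, and with (6) weakened to*
$$I(U;A)\le I(U;BY),\qquad I(UV;A)\le I(UV;BY).$$
*Then $(1,D,\Delta)\in\mathbb R_+^3$ is achievable if $D\ge D_0$ and*
$$\Delta\le H(A|UE)-I(V;A|U)-I(X;Z|UE)+\min\{I(V;BY|U),\,I(V;AZ|U)\}.$$

**Remark 1.** This is the bound of [3, Theorem 3], where the second condition is the more restrictive $I(V;A|U)\le I(V;BY|U)$. Constraining only the sum of the two layers is what allows one scheme to cover both this bound and Theorem 1.

*Proof.* Since $E-A-(U,V,Z)$, the term $[\,\cdot\,]_+$ in (7) equals $I(V;AZ|U)$ minus the above minimum. Also
$$H(A|UEZ)-I(V;AZ|U)=H(A|UE)-I(V;A|U)-I(AV;Z|UE),$$
and $I(AV;Z|UE)=I(X;Z|UE)$. The stated bound is thus $\Delta_0$.

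Now group $r$ independent copies of all variables with one further, independent channel use whose input $X_0$ satisfies $I(X_0;Y_0)>0$. The auxiliaries $(U^r,X_0)$ and $V^r$ satisfy (6), and for them (7) equals $r\Delta_0$. Apply Proposition 1 to these blocks and let $r\to\infty$. ∎

## IV. Proof of Theorem 1 (Inner Bound)

We first prove the binning lemma, then Proposition 1, and finally Theorem 1.

### Random Binning

Fix $R_1,R_2>0$ and let $M_j=\lceil e^{nR_j}\rceil$, so that $\log M_j=nR_j+o(1)$. Draw two maps
$$\phi_1:\mathcal U^n\to\{1,\dots,M_1\},\qquad \phi_2:\mathcal U^n\times\mathcal V^n\to\{1,\dots,M_2\}.$$
All their values are uniform, mutually independent, and independent of the sequences below. For $w=(u^n,v^n)$, write $\phi(w)=(\phi_1(u^n),\phi_2(w))$. Put $W=(U^n,V^n)$ and $F=\phi(W)$.

**Lemma 1.** *Let $(U_i,V_i,S_i)$ be i.i.d. copies of $(U,V,S)$, and put*
$$\mu_1=H(UV|S),\qquad\mu_2=H(U|S)+R_2,\qquad\mu_3=R_1+R_2.$$
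*If one of these numbers, $\mu_*$, is strictly smaller than the other two, then*
$$H(F|S^n\phi)\ge n\mu_*-o(1).$$

*Proof.* Since $\phi$ is independent of $(W,S^n)$,
$$H(F|S^n\phi)=-\mathbb E\log\sum_{w'}p(w'|S^n)\,\mathbf 1\{\phi(w')=\phi(W)\}.$$
The probability that $\phi(w')=\phi(w)$ is $1$ if $w'=w$. It is $1/M_2$ if $w'$ differs from $w$ only in its second component, and $1/(M_1M_2)$ otherwise. Jensen's inequality, applied to the average over $\phi$, gives
$$H(F|S^n\phi)\ge-\mathbb E\log\Big(p(W|S^n)+p(U^n|S^n)\,e^{-nR_2}+e^{-n(R_1+R_2)}\Big).$$
Write the three terms as $e^{-L_1},e^{-L_2},e^{-L_3}$. Then $L_j=\sum_i\ell_j(U_i,V_i,S_i)$ for a bounded function $\ell_j$ with mean $\mu_j$. The right-hand side equals
$$n\mu_*-\mathbb E\log\Big(1+\sum_{j\ne *}e^{L_*-L_j}\Big).$$
For $0<\theta\le1$ and $x,y\ge0$, we have $(1+x+y)^\theta\le1+x^\theta+y^\theta$, and hence $\log(1+x+y)\le(x^\theta+y^\theta)/\theta$. The last expectation is therefore at most
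$$\frac1\theta\sum_{j\ne*}\Big(\mathbb E\,e^{\theta(\ell_*-\ell_j)}\Big)^n.$$
At $\theta=0$, each $\mathbb E\,e^{\theta(\ell_*-\ell_j)}$ has value $1$ and derivative $\mu_*-\mu_j<0$. For a small fixed $\theta>0$, both are below $1$, so the sum tends to zero. ∎

### Choice of Rates

Take the law of Proposition 1, and set
$$R_1=H(U|BY)+\delta,\qquad R_2=H(V|UBY)+\delta.$$
By (6), every sufficiently small $\delta>0$ satisfies
$$R_1<H(U|A),\qquad R_1+R_2<H(UV|A),\qquad R_2\ne H(V|UAEZ).\tag{8}$$

Consider a *reference experiment* in which $(A,B,E,U,V,X,Y,Z)$ is drawn $n$ times independently, and let $G=(\phi,F)$. We apply Lemma 1 three times in this experiment.

### Distortion at Bob

Take $S=(B,Y)$. Then $\mu_2=\mu_1+\delta$ and $\mu_3=\mu_1+2\delta$. Since $F$ is a function of $(W,\phi)$, the lemma gives
$$H(W|B^nY^nG)=nH(UV|BY)-H(F|B^nY^n\phi)=o(1).$$
Let $\hat W$ be a most probable value of $W$ given $(B^n,Y^n,G)$. Every distribution $q$ satisfies $1-\max q\le-\log\max q\le H(q)$, so $\Pr\{\hat W\ne W\}=o(1)$. Bob applies $\hat A$ letter by letter to $(\hat W,B^n,Y^n)$. His output $\hat A^n$ satisfies
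$$\mathbb E\,d(A^n,\hat A^n)\le D_0+o(1).\tag{9}$$

### Independence at Alice

Take $S=A$. By (8), the smallest number is $\mu_3$. Hence
$$I(A^n;G)=I(A^n;F|\phi)\le\log(M_1M_2)-H(F|A^n\phi)=o(1).\tag{10}$$

### Equivocation Rate at Eve

Take $S=(U,A,E,Z)$. The three numbers are $H(V|UAEZ)$, $R_2$ and $R_1+R_2$, and their minimum is attained only once by (8). Given $(U^n,\phi)$, the index $F$ takes at most $M_2$ values. Therefore
$$\begin{aligned}
H(A^n|E^nZ^nG)&\ge H(A^n|U^nE^nZ^n\phi F)\\
&=nH(A|UEZ)-H(F|U^nE^nZ^n\phi)+H(F|U^nA^nE^nZ^n\phi)\\
&\ge nH(A|UEZ)-nR_2+n\min\{H(V|UAEZ),R_2\}-o(1)\\
&\ge n(\Delta_0-\delta)-o(1).
\end{aligned}\tag{11}$$

### Construction of the Code

In the reference experiment, the tuple $\Omega=(G,A^n,X^n,B^n,E^n,Y^n,Z^n)$ has law
$$P(\gamma,a^n)\,P(x^n|a^n,\gamma)\,p(b^ne^n|a^n)\,p(y^nz^n|x^n),\tag{12}$$
where $P(x^n|a^n,\gamma)$ is chosen arbitrarily if $P(\gamma,a^n)=0$. For each value $\gamma$ of $G$, define an $(n,n)$-code $\mathcal C_\gamma$. Its encoder is $P(x^n|a^n,\gamma)$, and its decoder is Bob's rule above with $G=\gamma$.

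Draw $\gamma$ according to $P(\gamma)$, independently of the source, and run $\mathcal C_\gamma$. The resulting tuple $\Omega'$ has law (12) with $P(\gamma,a^n)$ replaced by $P(\gamma)p(a^n)$. The total variation distance $\tau$ between $\Omega$ and $\Omega'$ equals the distance between these two first factors. By Pinsker's inequality and (10),
$$\tau\le\sqrt{I(A^n;G)/2}=o(1).$$

Couple $\Omega$ and $\Omega'$ so that $J=\mathbf 1\{\Omega\ne\Omega'\}$ has mean $\tau$. Their expected distortions differ by at most $\tau d_{\max}$. Writing $O=(E^n,Z^n,G)$ and using primes for the components of $\Omega'$, we also have
$$\begin{aligned}
H(A'^n|O')&\ge\Pr\{J=0\}\,H(A^n|O,J=0)\\
&\ge H(A^n|OJ)-\tau n\log|\mathcal A|\\
&\ge H(A^n|O)-\log2-\tau n\log|\mathcal A|.
\end{aligned}$$
By (9) and (11), the codes $\mathcal C_\gamma$ thus have average distortion at most $D_0+o(1)$ and average equivocation rate at least $\Delta_0-\delta-o(1)$, the averages being taken under $P(\gamma)$.

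For fixed $n$, there are finitely many $\gamma$. Concatenate $N$ blocks according to a fixed schedule that uses $\mathcal C_\gamma$ on $NP(\gamma)+O(1)$ of them. The blocks are independent, so the distortion and equivocation rate of this single code tend to the above averages as $N\to\infty$. Taking $\delta$ small, then $n$ large, then $N$ large proves Proposition 1. ∎

### End of Proof

Let the variables and $(k,D,\Delta)$ satisfy the assumptions of Theorem 1.

Suppose first that Bob's channel has zero capacity. Then (2) forces $I(V;A|B)=0$. For each $b$, the conditional distortion given $B=b$ is then an average over $v$ of $\mathbb E[d(A,\hat A(v,b))\,|\,B=b]$. By choosing the best $v$ for each $b$, Bob meets (3) from $B^n$ alone. Alice sends one fixed symbol, so the rate is $1/n$ and the equivocation rate is $H(A|E)\ge H(A|UE)\ge\Delta$.

Otherwise, choose a channel input $X_0$, with outputs $(Y_0,Z_0)$, such that $C=I(X_0;Y_0)>0$. Fix an integer $r\ge1$ and let $t=\lceil kr\rceil$. Take $r$ copies of the source variables, $t$ copies of the channel variables and one copy of $(X_0,Y_0,Z_0)$, all independent. Apply Proposition 1 to the source $(\bar A,\bar B,\bar E)=(A^r,B^r,E^r)$ and to $t+1$ uses of the channel, with
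$$\bar U=(U^r,Q^t,X_0),\qquad\bar V=(V^r,T^t),\qquad\bar X=(X^t,X_0),$$
and with $\hat A$ applied letter by letter to $(V^r,B^r)$. Independence and the two Markov chains give
$$\begin{aligned}
H(\bar U|\bar A)-H(\bar U|\bar B\bar Y)&=tI(Q;Y)-rI(U;A|B)+C,\\
H(\bar U\bar V|\bar A)-H(\bar U\bar V|\bar B\bar Y)&=tI(T;Y)-rI(V;A|B)+C,\\
H(\bar A|\bar U\bar E\bar Z)&=rH(A|UE),\\
H(\bar V|\bar U\bar B\bar Y)-H(\bar V|\bar U\bar A\bar E\bar Z)&=rI(V;A|UB)-t\sigma.
\end{aligned}$$
By (1) and (2), the first two lines are at least $C>0$, so (6) holds. For each $\varepsilon>0$, we obtain a code for the original problem with rate $(t+1)/r$, distortion at most $D+\varepsilon$, and equivocation rate at least
$$H(A|UE)-\Big[I(V;A|UB)-\frac tr\,\sigma\Big]_+-\varepsilon.$$
As $r\to\infty$, both $t/r$ and $(t+1)/r$ tend to $k$. This proves Theorem 1. ∎

## V. Proof of Theorem 2 (Outer Bound)

This section writes out the argument sketched in [1], and is independent of Section IV. We use the identity
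$$H(\alpha^l|S)-H(\beta^l|S)=\sum_{i=1}^l\Big(H(\alpha_i|S\alpha^{i-1}\beta_{i+1}^l)-H(\beta_i|S\alpha^{i-1}\beta_{i+1}^l)\Big).\tag{13}$$
It holds for arbitrary random variables, because the $i$-th term is $H(\alpha^i\beta_{i+1}^l|S)-H(\alpha^{i-1}\beta_i^l|S)$.

Given an $(n,m)$-code as in Definition 2, put
$$U_i=(Z^m,E^{i-1},B_{i+1}^n),\qquad V_i=(Y^m,A^{i-1},B^{i-1},B_{i+1}^n),$$
$$Q_j=(B^n,Y^{j-1},Z_{j+1}^m),\qquad T_j=(A^n,Q_j).$$
Let the unindexed variables be the source variables at a uniform time $i$ and the channel variables at a uniform time $j$. Include $i$ in $U,V$ and $j$ in $Q,T$. The required Markov chains hold because the source and channel are memoryless.

### Rate and Distortion at Bob

The chain rule gives $H(A^n|B^nY^m)=nH(A|VB)$. Hence
$$nI(V;A|B)=I(A^n;Y^m|B^n)\le\sum_jI(T_j;Y_j)\le mI(T;Y).$$
Bob's $i$-th output is a function of $(V_i,B_i)$, which defines $\hat A$ with the same distortion as the code.

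### Equivocation Rate at Eve

Since $B_{i+1}^n-(A_{i+1}^n,E^n,Z^m)-A_i$,
$$H(A^n|E^nZ^m)=\sum_iH(A_i|A_{i+1}^nB_{i+1}^nE^nZ^m)\le nH(A|UE).$$
Next, $H(A^n|E^nZ^m)=H(A^n|Z^m)+nH(E|A)-H(E^n|Z^m)$, and likewise with $B$ in place of $E$. Applying (13) to $(E^n,B^n)$ with $S=Z^m$ gives
$$H(A^n|E^nZ^m)-H(A^n|B^nZ^m)=n\big(H(A|UE)-H(A|UB)\big).$$
Applying (13) to $(Y^m,Z^m)$, first with $S=B^n$ and then with $S=(A^n,B^n)$, gives
$$H(A^n|B^nZ^m)-H(A^n|B^nY^m)=I(A^n;Y^m|B^n)-I(A^n;Z^m|B^n)=m\sigma.$$
Add these two identities and use $H(A^n|B^nY^m)=nH(A|VB)$. Together with the first bound, this shows that the equivocation rate satisfies (5) with $m/n$ in place of $k$.

### End of Proof

If $\sigma<0$, replace $Q$ by $T$, which makes $\sigma=0$ and only relaxes (5). Then (2), (3) and (5) hold for $(k+\varepsilon,D+\varepsilon,\Delta-\varepsilon)$. They depend only on $p(u|a)$, $p(v|a)$, $\hat A$ and $p(qtx)$, so the source and channel variables may be taken independent.

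By Carathéodory's theorem, an average of points in $\mathbb R^l$ is an average of at most $l+1$ of them. We use it to bound the auxiliary alphabets in terms of $|\mathcal A|$ and $|\mathcal X|$ alone:

- For $U$, preserve $p(a)$, $H(A|UE)$ and $H(A|UB)$.
- For $V$, preserve $p(a)$, $H(A|VB)$ and the distortion.
- For $Q$, which is a function of $T$, preserve $p(x)$, $H(Y|T)$ and $\sigma$.
- For $T$, given each $Q=q$, preserve $p(x|q)$, $H(Y|T,Q=q)$ and $H(Z|T,Q=q)$.

Take the new $U$ and $V$ conditionally independent given $A$. Finally, let $\varepsilon\to0$ along a subsequence on which the laws converge and $\hat A$ does not change. ∎

## VI. Application Example and Discussion

Consider the binary counterexample of [1], with $k=1$ and $D=0$. The source is a uniform bit, and Bob has a noiseless binary channel and no side information. Eve sees both the source and the channel input through binary symmetric channels with crossover probability $0.1$. Proposition 2, with $U,V$ constant, $X=A$ and $\hat A=Y$, gives
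$$\Delta=H(A|EZ)=2h_2(0.1)-h_2(0.18)\approx0.258\text{ bit},$$
where $h_2$ is the binary entropy function. This is the value of uncoded transmission, whereas [1] reports $0.056$ bit for Theorem 1. Both values come from Proposition 1, with different choices of variables.

The proof also explains the form of Theorem 1. Conditions (1) and (2) say that the bins Bob needs are coarse enough to be fixed independently of the source. The positive part in (4) is the excess of the second binning rate over $H(\bar V|\bar U\bar A\bar E\bar Z)$, and arises from the minimum in Lemma 1. The random noise of a wiretap code does not have to be added separately, since Alice already samples her channel input from a posterior distribution.
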